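# How far can foresight move an imitating population? A sharp bound between the replicator dynamic and its mean field game

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discounted replicator dynamic and the stationary mean field game of Yoshioka, Tsujimura, and Tanaka describe myopic and forward-looking imitators. They agree as the discount rate tends to infinity. We ask how different they can be at other discount rates. For a utility independent of the population state, their total variation distance is at most $1-9/(4e)\approx0.172$, for every discount rate and initial distribution. If the utility has several maximizers, any singular parts must be placed compatibly. The constant is attained. For a continuous utility of this kind, foresight can therefore reduce the discount rate at which the population condenses, but never below $9/(4e)$ times its myopic value. When the mean field game solution has no singular part, the same bound holds for the average harvest in the tragedy of the commons and for the aggregate action distribution in congestion games, with non-exchangeable agents. It fails for general monotone games. For continuous data and initial distributions of full support, we also find an explicit convex variational principle for the mean field game. It gives existence at every discount rate and, for monotone utilities, uniqueness up to the location of the singular part.

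## 1. Introduction

### 1.1 Research background

In an evolutionary game, agents revise their actions by comparing current utilities. In a mean field game (MFG) [12], they compare discounted future utilities. Several MFGs reduce to myopic models as the discount rate $\delta$ grows [2, 5]. Yoshioka developed this connection for the replicator dynamic (RD) [13] and has since studied other forward-looking protocols [14]. For diffusive agents, Barker, Degond, and Wolfram [3] compared the stationary states of an MFG and a myopic best reply model.

Yoshioka, Tsujimura, and Tanaka [15] introduced a stationary MFG for non-exchangeable imitators, together with a discounted RD. They proved unique solvability for large $\delta$ and agreement of the two models as $\delta\to\infty$. They left existence and uniqueness for small $\delta$ open.

Two of their computations motivate the present paper. In their Table 1, the average difference between the two densities is about $0.004$, $0.06$, $0.27$, and $0.21$ for $\delta=10$, $1$, $0.1$, and $0.01$. It thus stops growing although the agents look ever further ahead. In their $q$-voter example, the RD forms spikes at discount rates where the MFG does not.

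The myopic side is well understood. The discounted RD is the stationary equation of a replicator–mutator model [4]. For a fixed utility it is the continuous-time form of Kingman's house-of-cards model [11], in which a positive mass can condense on the best action [6, 7]. It is also a perturbed best response in the sense of [10], with a reverse Kullback–Leibler penalty (see, e.g., [1]). We know of no corresponding description of the MFG, and of no nontrivial comparison between the two models that is uniform in $\delta$.

### 1.2 Aim and contribution

Our aim is to find the largest possible effect of foresight in this model. For a utility independent of the population state, the answer in total variation distance is

$$\kappa=1-\frac{9}{4e}=0.17227\ldots \tag{1}$$

(**Proposition 4**, with singular parts placed compatibly). Even in this case the MFG is a nonlinear equilibrium problem, because the value of an action depends on whom one can imitate later. We reduce the comparison to an extremal problem for a random variable of mean one and solve that problem exactly (**Proposition 3**). The result also gives the optimal comparison of condensation thresholds (**Proposition 5**).

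We then carry the bound over to aggregate quantities in commons and congestion games (**Propositions 6 and 7**). We show that monotonicity of the utility alone does not suffice for such a bound (**Proposition 8**).

A comparison at all discount rates requires a solution theory at all discount rates. For continuous data and full support, we obtain one by showing that the MFG is itself a perturbed best response with an explicit convex penalty (**Propositions 1 and 2**). This is unexpected: potential structure is usually tied to costs that separate the control from the distribution [9], and the switching cost in [15] does not.

**Section 2** presents the models and the variational principle. **Section 3** contains the sharp comparison, and **Section 4** treats population-dependent utilities. **Section 5** concludes. Two lemmas (**Section A.1**) and all proofs (**Section A.2**) are in the **Appendix**.

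## 2. Replicator dynamic and mean field game

### 2.1 Preliminaries and model

The action space $\Omega$ is a compact metric space, and $\mathcal P$ is the set of Borel probability measures on it. We write $\langle g,m\rangle=\int g\,dm$ and

$$d(m,n)=\sup_S|m(S)-n(S)|\in[0,1].$$

This distance is half the total variation norm used in [15].

Fix $\delta>0$, an initial distribution $\mu\in\mathcal P$, and a bounded Borel utility $W:\Omega\to\mathbb R$. We call $n\in\mathcal P$ an *RD response* to $W$ if

$$s\,n=\mu,\qquad s:=1-\delta^{-1}\big(W-\langle W,n\rangle\big)\ge0\ \text{ on }\Omega. \tag{2}$$

We call $m\in\mathcal P$ an *MFG response* to $W$ if there is a bounded Borel value function $\Phi$ such that

$$r\,m=\mu,\qquad r:=1-\delta^{-1}\big(\Phi-\langle \Phi,m\rangle\big)\ge0\ \text{ on }\Omega, \tag{3}$$

$$\Phi(x)=W(x)+\frac1{2\delta}\int_\Omega\big(\Phi(z)-\Phi(x)\big)_+^2\,m(dz),\qquad x\in\Omega. \tag{4}$$

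Equations (2), (3), and (4) are Eqs. (37), (24), and (25) of [15], with the denominators cleared. The sign conditions are automatic if $\mu$ has full support and $W,\Phi$ are continuous.

A response is *classical* if $r>0$ (respectively $s>0$) everywhere. In general, $m=\mu/r$ on $\{r>0\}$, and the restriction of $m$ to $\{r=0\}$ is its singular part with respect to $\mu$. We call this part the *condensate* and denote its mass by $a(m)$. The same terms apply to $n$.

It is convenient to eliminate $\Phi$. Since $r\,m=\mu$ implies $\langle r,m\rangle=1$, the substitution $\Phi=c-\delta r$ shows that $m$ is an MFG response if and only if, for some bounded Borel $r\ge0$ and some constant $c$,

$$r\,m=\mu,\qquad W=c-\delta\,u(r),\qquad u(\rho):=\rho+\frac12\int_\Omega(\rho-r(z))_+^2\,m(dz). \tag{5}$$

The function $u$ is convex, with $u(0)=0$ and $u'\ge1$. Hence

$$|r(x)-r(z)|\le\delta^{-1}|W(x)-W(z)|. \tag{6}$$

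Likewise, $n$ is an RD response if and only if, for some $s\ge0$ and some constant $c'$,

$$s\,n=\mu,\qquad W=c'-\delta s. \tag{7}$$

For non-exchangeable agents, the type space $I$ is $[0,1]$ with Lebesgue measure. For exchangeable agents it is a single point. Let $\mathcal P^{(I)}$ be the set of probability kernels $m(y,dx)$. We identify a kernel with the measure $m(y,dx)\,dy$ on $\Omega\times I$, so that $\mathcal P^{(I)}$ is convex and weakly compact.

Given $\mu_0\in\mathcal P^{(I)}$ and a utility $U(x,y,m)$, a kernel $m$ *solves the MFG* if, for almost every $y$, the measure $m(y,\cdot)$ is an MFG response to $U(\cdot,y,m)$ with initial distribution $\mu_0(y,\cdot)$. Solutions of the RD are defined in the same way.

### 2.2 A convex variational principle

For $p,p'>0$, set

$$K(p,p')=\frac14\left[\frac1p+\frac1{p'}-\frac{\min(p,p')}{\max(p,p')}-2\log\max(p,p')-1\right].$$

For $\nu\in\mathcal P$, let $f$ be the density of its absolutely continuous part with respect to $\mu$, and define

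$$D(\nu)=\iint K\big(f(x),f(z)\big)\,\mu(dx)\,\mu(dz). \tag{8}$$

We set $D(\nu)=+\infty$ if $\int f^{-1}d\mu=\infty$.

***Proposition 1***

*The functional $D$ is convex. If $W$ is continuous and $\mu$ has full support, then for every $\delta>0$ MFG responses exist, and they are exactly the maximizers of*

$$\nu\mapsto\langle W,\nu\rangle-\delta D(\nu)\quad\text{over }\mathcal P. \tag{9}$$

*They all have the same continuous functions $r$ and $\Phi$, and they form the set $\{\nu\in\mathcal P:r\nu=\mu\}$.*

***Proposition 2***

*Assume that $U$ is continuous on $\Omega\times I\times\mathcal P^{(I)}$, that $y\mapsto\mu_0(y,\cdot)$ is weakly continuous, and that each $\mu_0(y,\cdot)$ has full support. Then the MFG and the RD have solutions for every $\delta>0$.*

*Assume also that, for some bounded Borel weight $\omega>0$ and all $m,m'\in\mathcal P^{(I)}$,*

$$\int_I\omega(y)\,\big\langle U(\cdot,y,m)-U(\cdot,y,m'),\ m(y,\cdot)-m'(y,\cdot)\big\rangle\,dy\le0. \tag{10}$$

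*Then any two solutions of the MFG have the same function $r$ for almost every $y$. They can differ only in the location of their condensates.*

Both proofs are in **Section A.2**. Condition (10) is a weighted form of Lasry–Lions monotonicity [12].

## 3. The distance between the two models

### 3.1 An extremal inequality

Let $X\ge0$ be a bounded random variable with $\mathbb EX=1$. Define

$$u(\rho)=\rho+\tfrac12\mathbb E(\rho-X)_+^2,\qquad h(\rho)=\frac{\rho}{u(\rho)},\quad h(0)=1,\qquad J(X)=\mathbb E\,h(X). \tag{11}$$

If $X$ has the law of $r$ under an MFG response $m$, then $u$ is the function in (5). The measure

$$\underline m:=h(r)\,m\le m \tag{12}$$

then has mass $J(X)$ and satisfies $u(r)\underline m=\mu$. It turns out to be a part of the population that the two models share, so we need to know how small $J$ can be.

***Proposition 3***

*Every bounded $X\ge0$ with mean one satisfies $J(X)\ge 9/(4e)$. Equality holds if and only if $X$ has the distribution function $F_*$ given by $F_*=1$ on $[e,\infty)$ and*

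$$F_*(\rho)=\frac{3}{2e}\,\frac{e^{2\sigma}}{1+2\sigma}\qquad\text{for }\ \rho=\frac{4e}{3}\,\sigma(1+\sigma),\quad 0\le\sigma<\frac12. \tag{13}$$

The proof is in **Section A.2**. The extremal law has an atom of mass $3/(2e)$ at $0$, a positive density on $(0,e)$, and an atom of mass $1/4$ at $e$.

### 3.2 The sharp bound

***Proposition 4***

*Let $\delta>0$, $\mu\in\mathcal P$, and let $W$ be bounded and Borel. Let $m$ be an MFG response and $n$ an RD response to $W$.*

*(a) If $a(m)=0$, or if $W$ has exactly one maximizer, then $d(m,n)\le\kappa$. In general, $d(m,\tilde n)\le\kappa$ for an RD response $\tilde n$ that differs from $n$ only in the location of its condensate.*

*(b) The condensates satisfy $0\le a(n)-a(m)\le\kappa$.*

*(c) For every level $w$, we have $0\le n(W\ge w)-m(W\ge w)\le\kappa$.*

*(d) Let $\mu$ be uniform on $\Omega=[0,1]$. For every $\delta>0$ there is a continuous $W$ with one maximizer for which $d(m,n)=a(n)-a(m)=\kappa$. The supremum of $d(m,n)$ over continuous $W$ whose two responses are classical is also $\kappa$.*

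The proof is in **Section A.2**. Part (c) gives the direction of the effect: the forward-looking population is never more concentrated on the best actions than the myopic one.

### 3.3 Condensation

For continuous $W$, set

$$\delta_{\rm RD}=\left(\int_\Omega\frac{\mu(dx)}{\max W-W(x)}\right)^{-1},$$

with $\delta_{\rm RD}=0$ if the integral diverges. Kingman's criterion says that the RD has a condensate exactly when $\delta<\delta_{\rm RD}$ (see **Lemma 1**).

***Proposition 5***

*Let $W$ be continuous and let $\mu$ have full support. MFG responses have a condensate if $\delta<\frac{9}{4e}\,\delta_{\rm RD}$, and have none if $\delta\ge\delta_{\rm RD}$. Neither of the factors $9/(4e)$ and $1$ can be improved, even for uniform $\mu$ on $[0,1]$.*

The proof is in **Section A.2**.

## 4. Applications

When the utility depends on the population, the two models face different utilities at their respective solutions. The constant $\kappa$ nevertheless survives in two important cases. Throughout this section, $m$ solves the MFG and $n$ solves the RD, with the same $U$, $\mu_0$, and $\delta>0$. The proofs are in **Section A.2**.

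### 4.1 The tragedy of the commons

Let $\Omega=[0,1]$ and

$$U(x,y,m)=V(x,y)+\beta(y)A\big(\alpha(m)\big)\,x,\qquad \alpha(m)=\int_I\int_\Omega x\,m(y,dx)\,dy. \tag{14}$$

Here $V$ is bounded and Borel, $\beta>0$ is continuous, and $A:[0,1]\to\mathbb R$ is nonincreasing. This covers the regularized harvesting model of [15], with or without its discontinuous penalty.

***Proposition 6***

*(a) If $A$ is strictly decreasing, or if $m$ has no condensates, then $|\alpha(m)-\alpha(n)|\le\kappa$.*

*(b) Suppose that $A$ is continuous, $V(x,y)=-c_0x$ for a constant $c_0$, and $\mu_0$ is uniform. Then the MFG has exactly one solution for every $\delta>0$, and it is classical.*

### 4.2 Congestion and the $q$-voter model

Let $\bar m=\int_I m(y,\cdot)\,dy$ be the aggregate action distribution, and let $p_m$ be a Borel density of $\bar m$ with respect to a fixed reference measure. Consider

$$U(x,y,m)=V\big(x,y,p_m(x)\big), \tag{15}$$

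where $V$ is bounded, Borel, and nonincreasing in its last argument.

***Proposition 7***

*If $\bar m$ and $\bar n$ have densities and $m$ has no condensates, then $d(\bar m,\bar n)\le\kappa$. The constant is optimal in this class.*

***Remark 1*** The class (15) contains the regularized $q$-voter utility $\max\{p,\varepsilon\}^{q-1}$ of [15] for $0<q<1$. It does not contain the case $q>1$, in which their spikes were computed.

### 4.3 Monotonicity alone is not enough

***Proposition 8***

*For every $d_0<1$ there is a game with one type, three actions, $\delta=1$, and an affine utility satisfying (10), in which the MFG and the RD have unique solutions $m$ and $n$ with $d(m,n)>d_0$.*

## 5. Conclusion

For a fixed utility, foresight relocates at most a fraction $1-9/(4e)$ of an imitating population, and this fraction is attained. Under the assumptions of **Section 4**, the same constant controls aggregate behavior in commons and congestion games with a continuum of types. For continuous data and full support, the convex penalty (8) gives a solution theory with no restriction on the discount rate.

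These results concern the stationary system with quadratic switching costs. We do not know their analogues for the time-dependent models of [13] or for other costs. We also do not claim that $\kappa$ is optimal for the average harvest in **Proposition 6**.

## Appendix

### A.1 Auxiliary results

We use the Kakutani–Fan–Glicksberg theorem [8]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

The first lemma is classical [6, 7, 11].

***Lemma 1***

*If $W$ is continuous, then RD responses exist. They all have the same $s$, they form the convex set $\{n\in\mathcal P:sn=\mu\}$, and $a(n)=(1-\delta/\delta_{\rm RD})_+$, where $\delta/0=\infty$.*

***Proof*** We use (7). If $\delta>\delta_{\rm RD}$, there is $c'>\max W$ with $\int\delta(c'-W)^{-1}d\mu=1$, and we take $n=\mu/s$. Otherwise, take $c'=\max W$ and add to $\mu/s$ the missing mass $1-\delta/\delta_{\rm RD}$ at a maximizer of $W$.

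If two responses had constants $c_1'<c_2'$, then $n_2=(s_1/s_2)n_1$ would have mass less than one. Hence $s$ is unique. □

The second lemma uses **Proposition 3**, whose proof is independent of the rest of the paper.

***Lemma 2***

*Let $m$ be an MFG response to $W$ and $n$ an RD response to $W'$, with the same $\mu$ and $\delta$. Suppose that, for some $b\in\mathbb R$, we have $W'-W\le b$ on a Borel set $S$ and $W'-W\ge b$ on $S^c$. If $a(m)=0$, or if the inequality on $S^c$ is strict, then $n(S)\le m(S)+\kappa$.*

***Proof*** By (5) and (7),

$$\delta\big(s-u(r)\big)=c'-c-(W'-W).$$

If $c'-c>b$, then $s>u(r)\ge r$ on $S$, so $n=(r/s)m\le m$ on $S$.

If $c'-c\le b$, then $s\le u(r)$ on $S^c$, so $u(r)n\ge\mu=u(r)\underline m$ there. The set $S^c\cap\{r=0\}$ is $m$-null if $a(m)=0$. It is empty in the strict case, since then $0\le s<u(r)$ on $S^c$. Thus $n\ge\underline m$ on $S^c$, and

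$$n(S)-m(S)=m(S^c)-n(S^c)\le(m-\underline m)(\Omega)\le\kappa.\qquad\square$$

### A.2 Proofs of Propositions

***Proof of Proposition 1***

*Step 1: existence.* Let $\mathcal C$ be the set of functions $\Psi$ with $\min W\le\Psi\le\max W$ and $|\Psi(x)-\Psi(z)|\le|W(x)-W(z)|$ for all $x,z$. It is convex and, by the Arzelà–Ascoli theorem, compact in $C(\Omega)$. For $(\Psi,m)\in\mathcal C\times\mathcal P$, let $T(\Psi,m)(x)$ be the root $\phi$ of

$$\phi-\frac1{2\delta}\int(\Psi(z)-\phi)_+^2\,m(dz)=W(x).$$

The left side has derivative at least one in $\phi$. It is at most $\phi$, with equality at $\phi=\max W$. Hence the root is unique, $T(\Psi,m)\in\mathcal C$, and $T$ is continuous when $\mathcal P$ carries the weak topology.

By **Lemma 1** and (2), the correspondence

$$(\Psi,m)\mapsto\{T(\Psi,m)\}\times\{\text{RD responses to }\Psi\}$$

has nonempty convex values and a closed graph. Any fixed point solves (3) and (4).

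*Step 2: derivatives of $K$.* Subscripts denote partial derivatives. We have

$$4K_1=-\frac1{p^2}-\begin{cases}1/p',&p\le p',\\ 2/p-p'/p^2,&p\ge p',\end{cases}\qquad K_{11}=\frac{1+(p-p')_+}{2p^3},\qquad K_{12}=\frac1{4\max(p,p')^2}.$$

The formulas match on the diagonal, so the symmetric function $K$ is $C^2$.

Let $(m,r,c)$ satisfy (5). For $\rho,\rho'>0$,

$$-4\rho'K_1(1/\rho,1/\rho')=\rho^2\rho'+2\rho\rho'-\rho^2+(\rho-\rho')_+^2.$$

The right side vanishes at $\rho'=0$, so the condensate does not contribute when we put $\rho'=r(z)$ and integrate against $m$. Using $rm=\mu$ and $\langle r,m\rangle=1$, we obtain

$$-2\int K_1\big(1/\rho,1/r(z)\big)\,\mu(dz)=u(\rho). \tag{16}$$

*Step 3: convexity.* Let $f,g\in L^1(\mu)$ be positive, with $f$ bounded away from zero and $1/g\in L^1(\mu)$. Set $\eta=g-f$, $f_\tau=f+\tau\eta$, and

$$\psi(\tau)=\iint K\big(f_\tau(x),f_\tau(z)\big)\,\mu(dx)\,\mu(dz).$$

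Since $|K(p,p')|\le C(1+p+p'+1/p+1/p')$, the function $\psi$ is continuous on $[0,1]$. For $\tau$ in a compact subset of $[0,1)$, $f_\tau$ is bounded away from zero, so $K_1$ is bounded and $\psi$ is $C^1$. For $\tau$ in a compact subset of $(0,1)$, the ratio $|\eta|/f_\tau$ is also bounded, so we may differentiate twice.

We use $K_{11}\ge1/(2p^3)$ and

$$\max(p,p')^{-2}=\int_0^\infty\mathbf 1_{\{p^{-2}>\lambda\}}\mathbf 1_{\{p'^{-2}>\lambda\}}\,d\lambda$$

to find

$$\psi''(\tau)\ge\int\frac{\eta^2}{f_\tau^3}\,d\mu+\frac12\int_0^\infty\left(\int_{\{f_\tau^{-2}>\lambda\}}\eta\,d\mu\right)^2d\lambda. \tag{17}$$

Thus $\psi$ is strictly convex unless $\eta=0$. If $f$ only satisfies $1/f\in L^1(\mu)$, we apply this to $f+\varepsilon$ and let $\varepsilon\downarrow0$. This proves that $D$ is convex.

*Step 4: the maximizers.* Let $(m,r,c)$ satisfy (5), and take $f=1/r$, which is bounded away from zero. Let $\nu=g\mu+\nu^{\rm s}$ be the Lebesgue decomposition of a measure with $D(\nu)<\infty$. By (16) and (17),

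$$D(\nu)-D(m)\ge\psi'(0)=-\int u(r)\,\eta\,d\mu,$$

with equality only if $g=f$. Since $W=c-\delta u(r)$ and $u(r)$ vanishes on the condensate of $m$,

$$\big[\langle W,m\rangle-\delta D(m)\big]-\big[\langle W,\nu\rangle-\delta D(\nu)\big]\ge\delta\,\langle u(r),\nu^{\rm s}\rangle\ge0.$$

The left side is zero exactly when $g=f$ and $\nu^{\rm s}$ is carried by $\{r=0\}$, that is, when $r\nu=\mu$. Under such a $\nu$, the function $r$ has the same law as under $m$, so $(\nu,r,c)$ satisfies (5). Hence responses and maximizers coincide.

In particular, any other triple $(m',r',c')$ satisfying (5) has $rm'=\mu=r'm'$, so $r'=r$ holds $\mu$-almost everywhere. By (6) and full support, it holds everywhere. Then $u$, $c$, and $\Phi=c-\delta r$ also agree. □

***Proof of Proposition 2***

We first show that $r\in C(\Omega)$ depends continuously on $(W,\mu)$. Let $W_k\to W$ uniformly and $\mu_k\to\mu$ weakly, all measures having full support. By (6) and $\langle r_k,m_k\rangle=1$, corresponding triples $(m_k,r_k,c_k)$ form a relatively compact sequence. Every limit satisfies (5), so $r_k\to r$ by the uniqueness in **Proposition 1**.

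Consequently, the function $r[m](x,y)$ associated with $U(\cdot,y,m)$ and $\mu_0(y,\cdot)$ is jointly continuous in $(x,y,m)$. The correspondence

$$m\mapsto\{\nu\in\mathcal P^{(I)}:r[m]\,\nu=\mu_0\}$$

therefore has convex values and a closed graph. Its values are nonempty: add to $\mu_0(y,\cdot)/r[m](\cdot,y)$ its missing mass at a measurably selected minimizer of $r[m](\cdot,y)$. By **Proposition 1**, a fixed point solves the MFG. The same argument, with $s$ and **Lemma 1**, applies to the RD.

For uniqueness, let $m_i$ be a response to $W_i$ for $i=1,2$. Adding the two optimality inequalities for (9) gives $\langle W_1-W_2,m_1-m_2\rangle\ge0$. If equality holds, then $m_2$ also maximizes (9) for $W_1$. In that case $r_1m_2=\mu=r_2m_2$, and so $r_1=r_2$. For two solutions of the MFG, condition (10) forces this equality for almost every type. □

***Proof of Proposition 3***

We rewrite the problem as a convex one for the elasticity of $u$, and then exhibit Lagrange multipliers.

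*Step 1: change of unknown.* Let $F$ be the distribution function of $X$. Then $u'(\rho)=\mathbb E\max(\rho,X)\ge\rho$, and $u''=F$ almost everywhere. Set

$$t(\rho)=\frac{\rho\,u'(\rho)}{u(\rho)},\qquad\rho>0.$$

This function is locally Lipschitz. Since $\rho u'-u=\int_0^\rho\lambda F(\lambda)\,d\lambda$ and $u\ge\rho$, we have $0\le t-1\le\rho/2$. For large $\rho$, we have $u=(\rho^2+\mathbb EX^2)/2$, so $t=2+O(\rho^{-2})$ and $t'=O(\rho^{-3})$.

Differentiation gives $\rho t'+t^2-t=\rho^2F/u$. As $\rho F\le\rho\le u'$, it follows that

$$\rho t'+t^2-2t\le0\quad\text{almost everywhere}. \tag{18}$$

Next, $-h'=(t-1)/u$ and $h(\infty)=0$. Fubini's theorem and an integration by parts give

$$J(X)=\int_0^\infty(-h')F\,d\rho=\int_0^\infty\frac{(t-1)(\rho t'+t^2-t)}{\rho^2}\,d\rho=\int_0^\infty\frac{L(t)}{\rho^2}\,d\rho, \tag{19}$$

where $L(t)=(t-1)^2(t+\frac12)$. The boundary term $(t-1)^2/(2\rho)$ vanishes at both ends. We have $L'(t)=3t(t-1)$, and $L''\ge3$ on $[1,\infty)$.

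*Step 2: the candidate.* The function in (13) increases from $3/(2e)$ to $3/4$ on $[0,e)$, so it defines a random variable $X_*$. Integrating $u_*''=F_*$ from $u_*(0)=0$ and $u_*'(0)=1$, we find on $[0,e]$

$$u_*'=e^{2\sigma},\qquad u_*=\frac{4e}3\,\sigma e^{2\sigma},\qquad t_*=1+\sigma,\qquad h_*=(1+\sigma)e^{-2\sigma}.$$

The identity $e=u_*'(e)=1+e-\mathbb EX_*$ shows that $\mathbb EX_*=1$. Since $-dh_*=(1+2\sigma)e^{-2\sigma}d\sigma$, the first equality in (19) gives

$$J(X_*)=\int_0^{1/2}\frac3{2e}\,d\sigma+h_*(e)=\frac3{4e}+\frac3{2e}=\frac9{4e}.$$

For $\rho\ge e$, write $\xi=\rho/e$ and $N=3\xi^2+1$. Then $u_*=e^2N/6$ and $t_*=6\xi^2/N$, and $t_*$ satisfies (18) with equality.

*Step 3: the multipliers.* Let $v=t-t_*$. Then $v=O(\rho)$ at zero and $v=O(\rho^{-2})$ at infinity. Since $u/u_*\to1$ at both ends,

$$\int_0^\infty v\,\frac{d\rho}{\rho}=\Big[\log\frac u{u_*}\Big]_0^\infty=0. \tag{20}$$

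Subtracting the equality for $t_*$ from (18) gives

$$\rho v'+2(t_*-1)v\le-v^2\le0\quad\text{almost everywhere on }(e,\infty). \tag{21}$$

Define $G(\rho)=L'(t_*)/\rho-9/(4e)$. By (13), $G=0$ on $(0,e]$. On $[e,\infty)$, set

$$\Lambda=\frac3e\left(\frac N{8\xi^2}-\frac{2\xi}N\right)=\frac{3}{8e}\,\frac{(\xi-1)^2(9\xi^2+2\xi+1)}{\xi^2N}.$$

This function is nonnegative and bounded, and it vanishes at $\rho=e$. Direct differentiation gives

$$\rho\,\frac{d\Lambda}{d\rho}-2(t_*-1)\Lambda=\frac3e\left(\frac{6\xi(3\xi^2-1)}{N^2}-\frac34\right)=G. \tag{22}$$

Using (20), then (22) with an integration by parts, and finally (21), we obtain

$$\int_0^\infty\frac{L'(t_*)\,v}{\rho^2}\,d\rho=\int_e^\infty Gv\,\frac{d\rho}\rho=-\int_e^\infty\Lambda\,\big(\rho v'+2(t_*-1)v\big)\frac{d\rho}\rho\ge0.$$

Since $L(t)\ge L(t_*)+L'(t_*)v+\frac32v^2$, formula (19) yields

$$J(X)\ge\frac9{4e}+\frac32\int_0^\infty\frac{(t-t_*)^2}{\rho^2}\,d\rho. \tag{23}$$

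If $J(X)=9/(4e)$, then $t=t_*$, hence $u=u_*$ and $F=F_*$. □

***Proof of Proposition 4***

Let $J=\underline m(\Omega)$. By **Proposition 3**, $0\le1-J\le\kappa$.

By (5) and (7), $s=u(r)-\theta$ for a constant $\theta$. If $\theta<0$, then $s>r$ everywhere, and $n=(r/s)m$ has mass less than one. Hence $\theta\ge0$. It follows that $u(r)n\ge sn=u(r)\underline m$, so

$$n\ge\underline m\quad\text{on }\{r>0\}.$$

Let $Z=\{r=0\}$. If $Z\ne\emptyset$, then $s\ge0$ forces $\theta=0$. In that case $Z=\{s=0\}$ is the set of maximizers of $W$, and $n=\underline m$ off $Z$. Therefore

$$a(n)-a(m)=1-J\qquad\text{whenever }Z\ne\emptyset. \tag{24}$$

*Parts (a) and (b).* Suppose first that $a(m)=0$. Both $m$ and $n$ dominate $\underline m$, so $d(m,n)\le1-J\le\kappa$. The set $\{s=0\}$ is $\mu$-null and hence $m$-null, which gives $a(n)\le\kappa$.

Suppose next that $a(m)>0$. Then (b) follows from (24). The measure

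$$\tilde n=n|_{Z^c}+\frac{a(n)}{a(m)}\,m|_Z$$

satisfies (7) and dominates $\underline m$, so $d(m,\tilde n)\le\kappa$. It equals $n$ when $Z$ is a single point.

*Part (c).* The upper bound follows from (a), because $W$ has the same law under $n$ and $\tilde n$.

For the lower bound, let $S=\{W\ge w\}$, which we may assume nonempty. It is a sublevel set of $r$ and contains $Z$. The ratio $s/r=(u(r)-\theta)/r$ is nondecreasing in $r>0$, since $u$ is convex, $u(0)=0$, and $\theta\ge0$. Hence either $s\ge r$ on $S^c$, or $s\le r$ on $S\setminus Z$. In the first case, $n(S^c)\le m(S^c)$. In the second, $n\ge m$ on $S\setminus Z$, and $n(Z)\ge m(Z)$ by (24).

*Part (d).* Let $X\ge0$ be bounded with mean one. Assume that its size-biased law $\rho\,\mathbb P(X\in d\rho)$ has as its support an interval $[\rho_0,\rho_1]$, with $\rho_0=0$ if $\mathbb P(X=0)>0$. Let $r:[0,1]\to[\rho_0,\rho_1]$ be the continuous quantile function of the size-biased law. Let $m$ be $dx/r(x)$ plus an atom of mass $\mathbb P(X=0)$ at $x=0$.

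Under $m$, the function $r$ has the law of $X$. By (5), $m$ is an MFG response to the continuous utility $W=-\delta u(r)$. If $\rho_0=0$, then $Z=\{0\}$ and $n=\underline m\le m$ on $(0,1]$. Thus

$$d(m,n)=a(n)-a(m)=1-J(X),\qquad\frac{\delta}{\delta_{\rm RD}}=\int_0^1\frac{dx}{u(r(x))}=J(X)-\mathbb P(X=0). \tag{25}$$

The choice $X=X_*$ proves the first claim.

The functional $J$ is continuous under convergence in law of uniformly bounded variables. Indeed, the functions $u$ then converge locally uniformly, and so do the functions $h$, because $0\le1-h(\rho)\le\rho/2$.

For classical responses, take $X=(1-\varepsilon)X_*+\varepsilon$. Then $r\ge\varepsilon$. The utility is maximal on an interval of positive length, so $s>0$ there, and hence everywhere. Also $\theta\le u(\varepsilon)=\varepsilon$, so $s\ge(1-\sqrt\varepsilon)\,u(r)$ on $\{r>\sqrt\varepsilon\}$. Therefore

$$d(m,n)\ge\mathbb E\left[\left(1-\frac{h(X)}{1-\sqrt\varepsilon}\right)\mathbf 1_{\{X>\sqrt\varepsilon\}}\right]=1-J(X)+O(\sqrt\varepsilon)\longrightarrow\kappa.\qquad\square$$

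***Proof of Proposition 5***

By **Lemma 1** and **Proposition 4(b)**,

$$(1-\delta/\delta_{\rm RD})_+-\kappa\le a(m)\le(1-\delta/\delta_{\rm RD})_+,$$

which gives both criteria. For optimality we use (25) and the continuity of $J$.

First take $X=(1-\varepsilon)X_*+\varepsilon Y$, with $Y$ independent and uniform on $[0,2]$. Then $\rho_0=0$ and $a(m)=0$, while $\delta/\delta_{\rm RD}=J(X)\to9/(4e)$.

Next let $X$ be $0$ with probability $\varepsilon$, uniform on $[0,4]$ with probability $\varepsilon$, and $1$ otherwise. Then $a(m)=\varepsilon>0$, while $\delta/\delta_{\rm RD}=J(X)-\varepsilon\to J(1)=1$. □

***Proof of Proposition 6***

*Part (a).* For type $y$, the utility under $n$ minus the utility under $m$ is $\gamma(y)x$, where $\gamma(y)=\beta(y)\big[A(\alpha(n))-A(\alpha(m))\big]$.

Suppose that $\alpha(n)>\alpha(m)$. Then $\gamma\le0$, and $\gamma<0$ if $A$ is strictly decreasing. For $z\in[0,1]$, **Lemma 2** with $S=[z,1]$ and $b=\gamma(y)z$ gives

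$$n(y,[z,1])\le m(y,[z,1])+\kappa.$$

Integrating over $z$ and $y$ yields $\alpha(n)-\alpha(m)\le\kappa$. If $\alpha(n)<\alpha(m)$, the same argument with $S=[0,z]$ yields $\alpha(m)-\alpha(n)\le\kappa$.

*Part (b).* With $\omega=1/\beta$, the left side of (10) equals

$$\big[A(\alpha(m))-A(\alpha(m'))\big]\big[\alpha(m)-\alpha(m')\big]\le0,$$

so **Proposition 2** applies. Each type faces a linear utility $W$. If $r(x_0)=0$ at some point, then (6) gives $r(x)\le C|x-x_0|$, which contradicts $\int_0^1dx/r\le1$. Hence every solution is classical, and uniqueness follows. □

***Proof of Proposition 7***

Let $S=\{p_n>p_m\}$. For each type, $U(\cdot,y,n)-U(\cdot,y,m)$ is nonpositive on $S$ and nonnegative on $S^c$. **Lemma 2** gives $n(y,S)\le m(y,S)+\kappa$ for almost every $y$. Integrating over $y$,

$$d(\bar m,\bar n)=\bar n(S)-\bar m(S)\le\kappa.$$

Optimality follows from the classical examples in **Proposition 4(d)**. □

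***Proof of Proposition 8***

Fix $0<\zeta<1/3$. For small $\varepsilon>0$, set

$$\mu=(\varepsilon^2,\varepsilon^2,1-2\varepsilon^2),\qquad m=(1-\zeta-\varepsilon,\ \varepsilon,\ \zeta),\qquad n=(\varepsilon,\ 1-\zeta/2-\varepsilon,\ \zeta/2).$$

Let $r=\mu/m$ and $s=\mu/n$. By (5) and (7), $m$ is an MFG response to $W=-u(r)$, and $n$ is an RD response to $W'=-s$. Put $g=W-W'$. As $\varepsilon\to0$,

$$g\to\left(0,\ 0,\ \frac2\zeta-\frac{1+\zeta}{2\zeta^2}\right),\qquad\langle g,m-n\rangle\to\frac{3\zeta-1}{4\zeta}<0.$$

For small $\varepsilon$, define the affine utility

$$U(\nu)=W+\frac{\langle g,\nu-m\rangle}{\langle g,m-n\rangle}\,g.$$

Then $U(m)=W$ and $U(n)=W'$, so $m$ and $n$ solve the two models. Condition (10) holds because

$$\langle U(\nu)-U(\nu'),\nu-\nu'\rangle=\frac{\langle g,\nu-\nu'\rangle^2}{\langle g,m-n\rangle}\le0.$$

Every action has positive $\mu$-mass, so there are no condensates, and $m$ is unique by **Proposition 2**. For two RD solutions $n$ and $n'$, (7) gives

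$$0\ge\langle U(n)-U(n'),n-n'\rangle=\sum_{i=1}^3\frac{\mu_i\,(n_i-n_i')^2}{n_in_i'},$$

so $n=n'$. Finally, $d(m,n)\ge1-\zeta-2\varepsilon$, which exceeds $d_0$ when $\zeta$ and then $\varepsilon$ are chosen small. □

## References

[1] K. Abe, K. Ariu, M. Sakamoto, A. Iwasaki. Adaptively perturbed mirror descent for learning in games. *Proceedings of ICML*, 2024.

[2] M. Bardi, P. Cardaliaguet. Convergence of some mean field games systems to aggregation and flocking models. *Nonlinear Anal.* 204 (2021), 112199.

[3] M. Barker, P. Degond, M.-T. Wolfram. Comparing the best reply strategy and mean field games: the stationary case. arXiv:1911.04300.

[4] J. Bauer, M. Broom, E. Alonso. The stabilisation of equilibria in evolutionary game dynamics through mutation: mutation limits in evolutionary games. arXiv:1905.07839.

[5] C. Bertucci, J.-M. Lasry, P.-L. Lions. Some remarks on mean field games. *Comm. Partial Differential Equations* 44 (2019), 205–227.

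[6] R. Bürger, I. M. Bomze. Stationary distributions under mutation-selection balance: structure and properties. *Adv. Appl. Probab.* 28 (1996), 227–251.

[7] B. Cloez, P. Gabriel. Fast, slow convergence, and concentration in the house of cards replicator-mutator model. arXiv:2203.07924.

[8] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3 (1952), 170–174.

[9] P. J. Graber. Remarks on potential mean field games. arXiv:2405.15921.

[10] J. Hofbauer, W. H. Sandholm. Evolution in games with randomly disturbed payoffs. *J. Econom. Theory* 132 (2007), 47–69.

[11] J. F. C. Kingman. A simple model for the balance between selection and mutation. *J. Appl. Probab.* 15 (1978), 1–12.

[12] J.-M. Lasry, P.-L. Lions. Mean field games. *Jpn. J. Math.* 2 (2007), 229–260.

[13] H. Yoshioka. Generalized replicator dynamics based on mean-field pairwise comparison dynamic. arXiv:2407.20751.

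[14] H. Yoshioka. Forward-looking evolutionary game dynamics subject to exploration cost. arXiv:2604.20029.

[15] H. Yoshioka, M. Tsujimura, T. Tanaka. Non-exchangeable evolutionary and mean field games and their applications. arXiv:2506.02644.
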